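# Renting and Sharing the Edge: An Exact Large-Capacity Duality for Online Service Hosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Online service hosting is studied in two models. In one, a single application provider rents edge resources at an adversarial, time-varying price. In the other, many services share a server of fixed capacity. We prove an exact duality between them for randomized policies against an oblivious adversary. Take any finite catalogue of services with finitely many hosting states, and compare an online server of capacity $k$ with an offline server of capacity $\beta k$, where $0<\beta<1$. As $k\to\infty$, the optimal competitive ratio converges to the optimal rental ratio of the hardest single service, when the benchmark's rent is weighted by $1/\beta$. A spot price with a rarely used overflow correction approaches this limit. Capacity logarithmic in the aspect ratio of the catalogue suffices for the upper bound, and is necessary in general.

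We then evaluate the worst-case limit for partial hosting with any number of levels or complementary components, when fetch costs are proportional to size. It is an explicit function of $\beta$, equal to $2$ at $\beta=1/2$. For these services the required capacity depends on neither the number of levels nor the fetch costs.

## 1 Introduction

A service hosted at the edge answers requests with low latency, but it must be fetched first and it occupies scarce resources. Online policies for this trade-off have been developed from two points of view. The operator of a server must divide a hard capacity among many services [4, 5]. An application provider manages one service and pays rent for what it uses [1, 2, 3].

Narayana et al. [1] take the second view and allow one partial hosting level. They justify an arbitrary time-varying rent as a stand-in for the other customers of the server. It is not clear that this substitution is faithful. An adversarial price may be too pessimistic, since real prices are driven by demand. It may also be too optimistic, since a provider who pays can never be refused space.

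We show that the substitution is exact for large servers, once the benchmark's rent is given the right weight. The operator's problem has an unbounded number of coupled services, yet its optimal ratio is determined by a problem about one service. We then solve that problem for a broad class of partially hosted services.

### 1.1 Main Contributions

All results concern randomized policies, an oblivious adversary and one shared resource.

- We prove the duality for every finite catalogue of finite-state services (Theorem 1). Rental policies can be combined through a spot price with vanishing loss. Conversely, on a large server no central policy improves on the best rental guarantee.
- We show that the duality needs capacity logarithmic in the aspect ratio. Below that scale, the rental ratio can be constant while the shared ratio is $\Omega(k)$ (Theorem 2).
- For services with nested levels or complementary components, and fetch cost proportional to size, we find the exact worst-case trade-off between forwarding, fetch and rent costs (Theorem 3).
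- For such services on a shared server, we determine the limiting worst-case ratio, with an upper bound that is uniform over the whole class (Theorem 4). All-or-nothing services are already the worst case. This addresses the question in [1] about more than three levels: extra levels do not increase this ratio, even though the benchmark may also use them.

### 1.2 Related Work

For one rented service, [1] gives a deterministic 6-competitive policy with three levels. The bounds of [3] allow more levels, but grow with their number and with the fetch cost. For convex costs on a line, ratio 2 is achievable [6, 7].

For shared servers, [4, 5] treat all-or-nothing services. Comparison with a smaller offline cache goes back to Sleator and Tarjan [8]. For randomized paging and weighted paging, the resulting ratio is known up to constant factors [9, 10]. Multi-level costs appear in the allocation problem [11], whose fractional algorithm enforces capacity in expectation. They also appear in metric allocation [12], where convex costs on $n$ leaves of a star admit ratio $O(\log n)$. For caching with dependencies, the bounds of [13, 14] grow with the height of the dependency tree or with the cache size. The results in [11, 12, 14] need no extra capacity, so ours do not subsume them.

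Charging rent in order to enforce a capacity is an old idea. It underlies Young's Landlord algorithm [15], and is related to rental and elastic caching [16, 17]. In stochastic control it is Whittle's relaxation [18], which is asymptotically optimal under suitable conditions [19]; see [20] for a recent application. Our Lemma 1 follows this tradition. We know of no earlier converse for competitive ratios of general task systems.

Our rental policy borrows the hindsight principle of RetroRenting [2]. It also borrows the tilted work function of Sellke [21], who averages over all tilts and obtains a ratio linear in the dimension. We tilt in one direction and use the monotonicity arguments of Topkis [22]. The exponential density of the tilt extends that of randomized ski rental [23].

## 2 System Setup

### 2.1 Services

A *service* consists of the following.

- A finite set $\Sigma$ of at least two hosting states, including the empty state $0$.
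- Sizes $w(0)=0$ and $w(u)\in(0,1]$ for $u\ne0$. Capacity is thus measured in units of the largest service.
- Fetch costs $d(u,v)\ge0$ satisfying the triangle inequality, with $d(u,u)=0$ and $d(u,v)+d(v,u)>0$ for $u\neq v$.
- A set of possible requests $f:\Sigma\to[0,\infty)$, where $f(u)$ is the forwarding cost in state $u$.

For a finite collection of services, let $n_{\max}$ be the largest number of states and $w_{\min}$ the smallest positive size. Let $d_{\max}$ and $d_{\min}$ be the largest and smallest positive fetch costs. The *aspect ratio* is
$$\Delta=\frac{n_{\max}\,d_{\max}}{w_{\min}\,d_{\min}}.$$

### 2.2 Partial Service Hosting

Theorems 3 and 4 concern the following class.

**Definition 1.** A service is *complementary* if:

1. its states are sets of components of positive size, they include $\emptyset$, and they are closed under union and intersection;
2. $w$ is additive, and $d(U,V)=M\,w(V\setminus U)$ for some $M>0$ specific to the service;
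3. each request is non-increasing under inclusion and submodular, that is, $f(U\cup V)+f(U\cap V)\le f(U)+f(V)$.

Every function on a chain is submodular. The class therefore contains any finite number of nested levels with any non-increasing forwarding curve, which may differ between requests. It also contains components with prerequisites, and requests that are forwarded unless a whole bundle is hosted, such as all road segments of a route. It excludes substitutes, where any one of several components suffices.

The *all-or-nothing service* has one component of size 1 and one request, which costs 1 if the component is absent.

### 2.3 Renting Edge Resources

In the *rental model* there is one service, initially empty. Each step reveals either a request $f_t$ or a rent $c_t\ge0$. The policy then chooses a state $u_t$. It pays $d(u_{t-1},u_t)$, and also $f_t(u_t)$ or $c_tw(u_t)$. We write $S$, $F$ and $R$ for the total forwarding, fetch and rent costs.

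### 2.4 Sharing Edge Resources

In the *shared model* there is a finite population of $N$ services, all initially empty. Each slot reveals a request for one service. The policy then chooses states for all services, with total size at most $k$, and pays the fetch and forwarding costs. There is no rent.

### 2.5 Metric and Goal

A *schedule* is a sequence of states. An online policy assigns to each finite input a distribution over schedules, and its distribution on a prefix of the input is the corresponding marginal. Stars denote the costs of an offline schedule.

A rental policy is *$(a,b,\gamma)$-competitive* if, for some constant $B$, every input and every schedule satisfy
$$\mathbb E[S+F+R]\le aS^*+bF^*+\gamma R^*+B.$$
A shared policy is *$(a,b)$-competitive against capacity $h>0$* if, for some constant $B$, every input and every schedule of total size at most $h$ satisfy
$$\mathbb E[S+F]\le aS^*+bF^*+B.$$
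The constant $B$ may depend on the population and the parameters, but not on the input.

For a service, $\rho_{\rm rent}(\gamma)$ is the infimum of $\rho\ge1$ for which a $(\rho,\rho,\gamma)$-competitive policy exists. For a catalogue of services, $\rho_{\rm share}(k,h)$ is the infimum of $\rho\ge1$ for which every finite population of copies of these services has a $(\rho,\rho)$-competitive policy.

**Remark 1.** In [1], a request is served before the state can change. Suppose that $f(u)-f(v)\le\nu\, d(u,v)$ for all requests and states. Serving from the previous state then adds at most $\nu F$ to the cost. Our upper bounds therefore hold in that timing with an extra factor $1+\nu$. Our lower bounds also apply to policies that must serve first.

## 3 Our Hosting Policies

The first policy runs a shared server, given a rental policy $\mathcal P_i$ for each service $i$. These policies use independent randomness.

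**Algorithm 1 (SpotPrice, with parameters $\gamma,h$).** In slot $t$:

1. Pass the request to the policy of its service. Let $X_t=(X_{i,t})_i$ be the resulting vector of states of all the policies.
2. Host $X_t$, subject to an overflow correction, and serve the request.
3. While the *expected* total size of the policies' states exceeds $\gamma h$, pass the rent $2^{-t}$ to every $\mathcal P_i$.

The rents are signals and are not part of the shared cost. They depend only on expectations, so they are deterministic functions of the requests. Each $\mathcal P_i$ therefore faces an oblivious input.

For general services, the correction is *resampling*. We run independent copies $X^{(1)},X^{(2)},\dots$ of the process with the same rents, and in each slot host the first copy that fits. For complementary services we use another correction, *truncation*, defined in Appendix B.

The second policy is a rental policy for a complementary service. For $a,\gamma>1$, put $\kappa=1/\gamma-1/a$ and
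$$b^*(a,\gamma)=\frac1\kappa\ln\frac{1-1/a}{1-1/\gamma},$$
with $b^*=\gamma/(\gamma-1)$ when $\kappa=0$. Then $\mu(\theta)=(1-1/\gamma)e^{\kappa\theta}$ is a probability density on $(0,b^*)$.

**Algorithm 2 (Salvage-RetroRenting, or SRR).** Draw $\theta$ from $\mu$ once. In step $t$, consider the schedules $u_1,\dots,u_t$ for the input so far that minimize
$$aS+b^*F+\gamma R-\theta M\,w(u_t).$$
Host the largest final state of such a schedule. Lemma 5 shows that it exists.

SRR thus follows the best schedule in hindsight, after crediting that schedule with a random salvage value for what it still hosts.

## 4 Analytical Results: General Services

Proofs for this section are in Appendix A. Our main result is the following.

**Theorem 1.** Let $a,b\ge1$ and $\gamma>1$.

(a) Suppose every service in a population has an $(a,b,\gamma)$-competitive rental policy. If $0<\varepsilon\le1$ and
$$k\ge\gamma h+2+\sqrt{2k\ln(10k\Delta/\varepsilon)},$$
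then SpotPrice with resampling is $((1+\varepsilon)a,(1+\varepsilon)b)$-competitive against capacity $h$.

(b) Suppose a service has no $(a,b,\gamma)$-competitive rental policy. Then for every sufficiently large $k$, there is a population of its copies for which no policy with capacity $k$ is $(a,b)$-competitive against capacity $k/\gamma$.

(c) For every finite catalogue and every $\beta\in(0,1)$,
$$\lim_{k\to\infty}\rho_{\rm share}(k,\beta k)=\max_{\text{services in the catalogue}}\rho_{\rm rent}(1/\beta)<\infty .$$

The weight on the benchmark's rent in one model is therefore the capacity advantage in the other. In the limit, mixing different services is no harder than replicating the worst one. No monotonicity or convexity of the costs is required.

For fixed $\varepsilon$ and fixed $\gamma h/k<1$, part (a) needs only $k\ge C\ln\Delta$ for a constant $C$. The next result shows that this order is necessary.

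**Theorem 2.** For every $\beta\in(0,1)$ there are $c,C>0$ with the following property. For every sufficiently large integer $k$, some service with at most $C$ states and $\ln\Delta\le Ck$ satisfies
$$\rho_{\rm rent}(1/\beta)\le C\qquad\text{and}\qquad\rho_{\rm share}(k,\beta k)\ge ck .$$

The service in this construction has interchangeable variants. The next section shows that complementary services have no such obstruction.

## 5 Analytical Results: Complementary Services

Proofs for this section are in Appendix B. We first solve the rental problem.

**Theorem 3.** Let $a,\gamma>1$ and $b^*=b^*(a,\gamma)$.

(a) For every complementary service, SRR is $(a,b^*,\gamma)$-competitive with $B=0$.

(b) If $1\le b<b^*$ and $M$ is sufficiently large, the all-or-nothing service has no $(a,b,\gamma)$-competitive rental policy.

Since $b^*(2,2)=2$, SRR can be made 2-competitive in the ordinary sense. In the model of [1], with any finite number of levels, Remark 1 gives randomized ratio $2(1+\nu)$. Here $\nu$ is the steepest slope of the forwarding curve divided by $M$.

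The quantity $1/b^*$ is the logarithmic mean of $1-1/a$ and $1-1/\gamma$. So $b^*$ is continuous and decreasing in each argument, and tends to infinity as $a\downarrow1$. Hence the equation
$$b^*(\rho,1/\beta)=\rho$$
has a unique solution $\rho^*(\beta)>1$, which is continuous in $\beta$.

**Theorem 4.** Let $a,\gamma>1$ and $b^*=b^*(a,\gamma)$.

(a) Let $0<\varepsilon\le1/4$, $k\ge10\varepsilon^{-2}\ln(5/\varepsilon^2)$ and $\gamma h+1\le(1-3\varepsilon)k$. For every population of complementary services, SpotPrice with SRR and truncation is $((1+3\varepsilon)a,(1+3\varepsilon)b^*)$-competitive against capacity $h$.

(b) If $1\le b<b^*$, then for all sufficiently large $k$, some population of all-or-nothing services has no $(a,b)$-competitive policy against capacity $k/\gamma$.

(c) For the catalogue of all complementary services and every $\beta\in(0,1)$,
$$\lim_{k\to\infty}\rho_{\rm share}(k,\beta k)=\rho^*(\beta).$$

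| $\beta$ | $\to0$ | $1/2$ | $0.9$ | $0.99$ | $\to1$ |
|---|---|---|---|---|---|
| $\rho^*(\beta)$ | $e/(e-1)$ | $2$ | $\approx3.26$ | $\approx5.46$ | $\ln\frac1{1-\beta}+1+o(1)$ |

The hypotheses of part (a) do not involve the number of services, their levels, their dependencies or their fetch costs.

## 6 Conclusions

For large servers, adversarial rent captures exactly the difficulty of competing with other services for capacity. For complementary services, the resulting worst-case ratio is explicit and is unaffected by the number of hosting levels.

The results assume that services follow the prescribed policies, and we make no claim about running time. The threshold on $k$ in Theorem 1(b) is not explicit. We leave open the corresponding theory for deterministic policies and for several resources.

## Appendix A: Proofs for General Services

We use three facts. First, by the triangle inequality, deleting states from a schedule does not increase its fetch cost.

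Second, a run of free state changes cannot revisit a state. A schedule with fetch cost $F$ therefore makes at most
$$n_{\max}(F/d_{\min}+1)\tag{1}$$
state changes.

Third, let $Z_i\in[0,1]$ be independent with $\sum_i\mathbb EZ_i\le m$. The maximal Bernstein inequality [24] gives, for $g>0$,
$$\Pr\Big[\max_j\sum_{i\le j}(Z_i-\mathbb EZ_i)\ge g\Big]\le\exp\Big(-\frac{g^2}{2m+2g/3}\Big).\tag{2}$$

### A.1 Proof of Theorem 1(a)

The first lemma ignores the overflow correction.

**Lemma 1.** Suppose each $\mathcal P_i$ is $(a,b,\gamma)$-competitive with constant $B_i$. Then Step 3 of SpotPrice terminates, and $X_t$ has expected total size at most $\gamma h+1$. Moreover, for every schedule of capacity $h$,
$$\mathbb E[S(X)+F(X)]\le aS^*+bF^*+\gamma h+\sum_iB_i .$$

*Proof.* If Step 3 ran forever, the expected rent would diverge. This contradicts competitiveness against the schedule that stays empty. Before each request the expected size is at most $\gamma h$, and the request changes only one service. This proves the size bound.

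Let $P$ be the sum of all announced rents. After every announcement except the last of its slot, the expected size exceeds $\gamma h$. Since $\sum_t2^{-t}\le1$, the policies pay expected rent at least $\gamma h(P-1)$.

Let the offline schedule keep its slot-$t$ states during the announcements of slot $t$. It pays rent at most $hP$. Summing the rental guarantees gives
$$\mathbb E[S(X)+F(X)]+\gamma h(P-1)\le aS^*+bF^*+\gamma hP+\sum_iB_i .\qquad\square$$

The second lemma bounds the cost of enforcing the capacity.

**Lemma 2.** Let $g=k-\gamma h-2>0$ and $\eta=e^{-g^2/(2k)}$. Resampling has expected cost at most
$$\frac{1+4k\Delta\eta}{1-\eta}\,\mathbb E[S(X)+F(X)]$$
plus a constant independent of the input.

*Proof.* By (2), in any slot, any fixed subfamily of services has total size above $k-1$ with probability at most $\eta$.

Let $J_t$ be the index of the copy hosted in slot $t$. The hosted vector has the law of $X_t$ conditioned on fitting. Forwarding costs therefore grow by a factor of at most $1/(1-\eta)$.

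If $J_{t-1}=J_t=j$, we pay the fetch cost of copy $j$, and the $j-1$ earlier copies all overflow. By independence, these payments total at most $\sum_{j\ge1}\eta^{j-1}\mathbb EF(X)=\mathbb EF(X)/(1-\eta)$ in expectation.

If $J_{t-1}\ne J_t$, let $j$ be the smaller index. All earlier copies overflow, and copy $j$ overflows in exactly one of the two slots. So in copy $j$ some service $i$ changes state, and the other services have total size above $k-1$ in one of the two slots. These two events are independent. Hence
$$\Pr[J_t\ne J_{t-1}]\le\frac{2\eta}{1-\eta}\sum_i\Pr[X_{i,t}\ne X_{i,t-1}].$$
At most $2k/w_{\min}$ services are nonempty in the old or the new hosted vector. A change of copy thus costs at most $2kd_{\max}/w_{\min}$. Sum over $t$ and apply (1). $\square$

Under the hypothesis of Theorem 1(a), $\eta\le\varepsilon/(10k\Delta)$. The factor in Lemma 2 is then at most $(1+0.4\varepsilon)/(1-0.1\varepsilon)\le1+\varepsilon$. Lemma 1 completes the proof. $\square$

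### A.2 Proof of Theorem 1(b)

We first extract a hard distribution for one service. We then run many staggered copies of it, so that the offline load is nearly constant.

**Lemma 3.** Suppose a service has no $(a,b,\gamma)$-competitive rental policy. For every $B$, there is a finitely supported distribution on pairs (input, reference schedule) under which every policy satisfies
$$\mathbb E[S+F+R]\ge\mathbb E[aS^*+bF^*+\gamma R^*]+B .$$

*Proof.* Policies form a closed convex subset of a product of finite-dimensional simplices, and hence a compact set. The expected cost on a fixed input is continuous and linear in the policy. For each pair, the policies that violate the competitive inequality with constant $B$ form an open set. These sets cover all policies, so finitely many of them do. Apply the minimax theorem to the corresponding pairs. $\square$

**Episodes.** Take $B=(1+b)d_{\max}+2$ in Lemma 3. Let $T\ge1$ bound the input lengths in the support, and put $\delta=1/(\gamma T)$.

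Encode a sampled pair as an *episode* made of rounds. A request becomes one round containing that request. A rent $c$ becomes $\lfloor c/\delta\rfloor+1$ rounds containing no request. During these rounds the reference holds its state for the encoded step. Append at least one further round, with no request and with the reference empty, so that all episodes have the same length $L$.

Let $\omega_p$ be the reference size in round $p$, with $\omega_0=\omega_L=0$. Put $r=\delta\sum_{p=1}^L\mathbb E\omega_p$. Let $A$ be the expectation of $a$ times the forwarding cost plus $b$ times the fetch cost of the encoded reference. The encoding adds at most $d_{\max}$ to the fetch cost and $\delta T$ to the rent, so
$$A+\gamma r\le\mathbb E[aS^*+bF^*+\gamma R^*]+bd_{\max}+1.\tag{3}$$

**The shared input.** Let $n=\lceil\delta k/(\gamma r+1/2)\rceil$. Take $nL$ copies of the service, indexed by $(i,\ell)\in[n]\times[L]$. Copy $(i,\ell)$ runs $J$ consecutive episodes, starting in round $\ell$. All episodes are independent. Within a round, copies take turns in lexicographic order and present their requests. There are $nLJ$ episodes and at most $(J+1)L$ rounds.

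**Online cost.** Fix a shared policy and one episode of one copy. The *charge* of this episode is the copy's forwarding and fetch cost during it, plus $\delta$ times the copy's size at the end of each of its rounds.

We build a rental policy that samples all other episodes privately and simulates the shared policy. On a request, it takes the state in which the shared policy serves that request. On a rent $c$, it simulates the corresponding rounds and takes the smallest state that the copy holds at the end of one of them.

This policy is online. Its states form a subsequence of the copy's trajectory. Its cost is therefore at most the charge plus $d_{\max}$, where the last term covers the copy's initial state. By Lemma 3 and (3), the expected charge is at least $A+\gamma r+1$.

The size terms in all charges total at most $\delta k(J+1)L\le nL(J+1)(\gamma r+1/2)$. The shared policy therefore satisfies
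$$\mathbb E[S+F]\ge nLJ(A+1/2)-nL(\gamma r+1/2).\tag{4}$$

**Offline cost.** A *cohort* consists of the $n$ episodes that start in the same round. Call it *typical* if, for every $p$, all partial sums over $i$ of the deviations $\omega_p-\mathbb E\omega_p$ have absolute value at most $n^{2/3}$. By (2), applied to $\omega_p$ and $1-\omega_p$, a cohort is atypical with probability at most $2Le^{-n^{1/3}/3}$.

The offline schedule keeps atypical cohorts empty. In typical cohorts, each copy moves to its reference state on its turn.

Consider the turn of a copy with first index $i$. A cohort in its $p$-th round occupies at most
$$(i-1)\mathbb E\omega_p+(n-i)\mathbb E\omega_{p-1}+3n^{2/3}+1 .$$
Active cohorts have distinct values of $p$, and $\omega_0=\omega_L$. The total size is thus at most
$$\frac{(n-1)r}{\delta}+L(3n^{2/3}+1)\le\frac{kr}{\gamma r+1/2}+O(k^{2/3}),$$
which is below $k/\gamma$ for large $k$.

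Staying empty has bounded cost per episode. So for large $k$, this schedule has $\mathbb E[aS^*+bF^*]\le nLJ(A+1/4)$. The difference from (4) is unbounded as $J\to\infty$, and no additive constant can cover it. $\square$

### A.3 Proof of Theorem 1(c)

We use Corollary 1.4 of Coester and Lee [25]. On any $n$-point metric there is a randomized algorithm for metrical task systems with expected task cost at most $\mathrm{OPT}+O(1)$ and expected movement cost at most $\Lambda\,\mathrm{OPT}+O(1)$. Here $\Lambda=O(\log^2n)$, $\mathrm{OPT}$ is the optimal total cost, and the additive terms do not depend on the input.

**Lemma 4.** For every service, $\rho_{\rm rent}$ is finite and continuous on $(1,\infty)$. If $d$ is symmetric, then $\rho_{\rm rent}(\gamma)\le\max\{\gamma,\Lambda\gamma/(\gamma-1)\}$, with $\Lambda=O(\log^2|\Sigma|)$.

*Proof.* For symmetric $d$, run that algorithm on the metric $\lambda d$ with $\lambda=\Lambda/(\gamma-1)$. Its expected true cost is at most
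$$(1+\Lambda/\lambda)(S^*+R^*+\lambda F^*)+O(1)=\gamma S^*+\gamma\lambda F^*+\gamma R^*+O(1).$$
For general $d$, apply this to the uniform metric of diameter $d_{\max}$. That metric dominates $d$, and (1) bounds the offline movement in it by a constant times $F^*+1$. This proves finiteness.

Choosing randomly between two policies averages their guarantees. So $\rho_{\rm rent}$ is convex, and hence continuous on the open interval. $\square$

Let $\bar\rho(\gamma)$ be the maximum of $\rho_{\rm rent}(\gamma)$ over the catalogue. Part (a) gives $\limsup_k\rho_{\rm share}(k,\beta k)\le\bar\rho(\gamma)$ for each $\gamma\in(1,1/\beta)$. Part (b) gives $\liminf_k\rho_{\rm share}(k,\beta k)\ge\bar\rho(1/\beta)$. Let $\gamma\uparrow1/\beta$ and apply Lemma 4. $\square$

### A.4 Proof of Theorem 2

**The service.** Put
$$\tau=\beta/4,\quad\lambda=\lceil4/\tau\rceil,\quad q=4^{\lambda^2},\quad N=2k,\quad\zeta=\frac1{N(N+1)q^N}.$$
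The states are $0$ and, for each $j\in[q]$, a small state $s_j$ of size $\tau$ and a large state $l_j$ of size 1. Let $d(s_j,l_j)=d(l_j,s_j)=\zeta$, and let all other state changes cost 1. Request $f_j$ costs 1 in states $0$ and $s_j$, and nothing elsewhere.

Then $\ln\Delta=O(k)$, and Lemma 4 bounds $\rho_{\rm rent}(1/\beta)$ in terms of $\beta$ alone. Give $s_j$ and $l_j$ the *label* $j$, and give $0$ the label 1. Every change of label costs 1. We use $N$ copies of this service.

**A code.** At most $2^Nq^{N-N/\lambda^2}=q^N2^{-N}$ words of $[q]^N$ agree with a given word in at least $N/\lambda^2$ places. A greedy choice therefore gives a set $Z_0$ of $2^N$ words, any two of which agree in fewer than $N/\lambda^2$ places.

Call two words *close* if they agree in more than $\tau N/2$ places. Fewer than $\lambda$ words of $Z_0$ are close to any given word. Otherwise, $\lambda$ of the agreement sets would have a union of size at least $\lambda\tau N/2-N/2>N$.

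**The input.** A phase has stages $s=0,\dots,N$. For $s\ge1$, let $Z_s$ be a uniformly random half of $Z_{s-1}$. A word $y$ is *allowed* in stage $s$ if it agrees with each word of $Z_s$ in at most $\tau N$ places.

A *pass* for $y$ gives request $f_{y_i}$ to copy $i$, for $i=1,\dots,N$. A *block* for $y$ consists of $\lceil2/\zeta\rceil$ such passes. A *sweep* contains one block for each allowed word. A stage consists of $N$ sweeps.

**Offline cost.** Let $z$ be the word in $Z_N$, and use its labels throughout the phase. During a block for $y$, make copy $i$ large exactly when $z_i=y_i$. No request costs anything, and the total size is at most $2\tau N=\beta k$. There are at most $1/\zeta$ blocks, so the phase costs at most $2N$.

**Online cost.** Let $y^0$ be the policy's vector of labels at the start of stage $s\ge1$. Suppose no word of $Z_s$ is close to $y^0$. We claim that the stage costs at least $\tau N/2$.

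If it costs less, the label vector stays within Hamming distance $\tau N/2$ of $y^0$, so it is always allowed. Also, some sweep contains no change of label. Let $y$ be the label vector during that sweep. At the start of each pass for $y$, at least $N-k=k$ copies are not large. Each of them pays at least $\zeta$ during the pass. The block for $y$ thus costs at least $N$, a contradiction.

The vector $y^0$ is determined before $Z_s$ is drawn. If $|Z_{s-1}|\ge4\lambda$, all words close to $y^0$ are discarded with probability at least $4^{-\lambda}$. The expected cost of a phase is therefore at least
$$(N-\log_2(4\lambda))\,4^{-\lambda}\tau N/2 .$$
Repeating independent phases removes the additive constant and gives ratio $\Omega(k)$. $\square$

## Appendix B: Proofs for Complementary Services

### B.1 Proof of Theorem 3(a)

Write $b=b^*$. Let $\phi_t=af_t$ on a request and $\phi_t=\gamma c_tw$ on a rent step. Define
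$$W_0(U)=bMw(U),\qquad W_t(U)=\min_V\{W_{t-1}(V)+\phi_t(V)+bMw(U\setminus V)\}.$$
Then $W_{t-1}(V)+\phi_t(V)$ is the least value of $aS+bF+\gamma R$ over schedules with $u_t=V$.

For $\theta\in[0,b]$, let $G_t(\theta)=\min_U\{W_t(U)-\theta Mw(U)\}$. We have the identity
$$b\,w(U\setminus V)-\theta w(U)=-\theta w(V)+(b-\theta)w(U\setminus V)+\theta w(V\setminus U).$$
It follows that
$$G_t(\theta)=\min_V\{W_{t-1}(V)+\phi_t(V)-\theta Mw(V)\},\tag{5}$$
and that for $0<\theta<b$ the two minimizations have the same minimizers.

**Lemma 5.** For $0<\theta<b$ there is a largest minimizer $X_t(\theta)$. It is non-decreasing in $\theta$. It contains $X_{t-1}(\theta)$ after a request, and is contained in $X_{t-1}(\theta)$ after a rent step.

*Proof.* The map $(U,V)\mapsto w(U\setminus V)$ is jointly submodular, as one checks for each component separately. Minimizing a jointly submodular function over one argument preserves submodularity. By induction, each $W_t$ is submodular.

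Let $\Psi$ be submodular and $\phi$ non-increasing. If $U$ minimizes $\Psi$ and $V$ minimizes $\Psi+\phi$, then
$$\Psi(U\cup V)\le\Psi(V)+\Psi(U)-\Psi(U\cap V)\le\Psi(V),\qquad\phi(U\cup V)\le\phi(V).$$
So $U\cup V$ also minimizes $\Psi+\phi$.

Taking $\phi=0$ gives a largest minimizer. Taking $\phi=-(\theta'-\theta)Mw$ with $\theta'>\theta$ gives monotonicity in $\theta$. For a request, take $\Psi=W_{t-1}-\theta Mw$ and $\phi=\phi_t$. For a rent step, take $\Psi=W_{t-1}+\phi_t-\theta Mw$ and $\phi=-\phi_t$. $\square$

SRR hosts $X_t(\theta)$, and $X_0(\theta)=\emptyset$. The function $G_t$ is continuous and piecewise linear, with $G_t'(\theta)=-Mw(X_t(\theta))$ at all but finitely many points. Put $\psi_t=G_t-G_{t-1}$. By (5), $\psi_t\ge0$ on $[0,b]$, and $\psi_t(\theta)\ge\phi_t(X_t(\theta))$ on $(0,b)$.

On a request the hosted set only grows, so the fetch cost is $-\psi_t'(\theta)$. Integrate by parts and use $\mu'+\mu/a=\mu/\gamma$. The expected cost of the step is at most
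$$\int_0^b\mu\Big(\frac{\psi_t}a-\psi_t'\Big)=\mu(0)\psi_t(0)-\mu(b)\psi_t(b)+\frac1\gamma\int_0^b\mu\psi_t\le\mu(0)\psi_t(0)+\frac1\gamma\int_0^b\mu\psi_t .$$
On a rent step nothing is fetched, and the expected rent is at most $\gamma^{-1}\int_0^b\mu\psi_t$. So the same bound holds.

Now sum over the $T$ steps. Since $G_0=0$, $G_T(\theta)\le G_T(0)$ and $\mu(0)+1/\gamma=1$,
$$\mathbb E[S+F+R]\le G_T(0)\le aS^*+bF^*+\gamma R^*.\qquad\square$$

### B.2 Proof of Theorem 3(b)

The input has $n$ independent cycles. For each cycle, draw independent exponential variables $P$ and $A$ of mean 1. Present a run of $\lceil MP\rceil$ unit rents, followed by a run of $\lceil MA\rceil$ requests.

**Online cost.** A run has more than $j$ steps with probability $q^j$, where $q=e^{-1/M}$. Since $1/(1-q)\ge M$, every $j\in\{0,1,\dots,\infty\}$ satisfies
$$\sum_{0\le i<j}q^i+q^jM\ge M.\tag{6}$$

Fix the policy's random choices and the history. Suppose it enters a run of requests empty, and would forward $j$ requests before fetching. By (6), its expected cost in that run is at least $M$.

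Now consider a whole cycle. Let $j$ be the number of initial rent steps for which the policy would host the service. With probability $q^j$ the rent run is longer than $j$, and the policy becomes empty. It then either fetches during that run or enters the requests empty. By (6) again, every cycle costs at least $M$ in expectation.

**Offline cost.** Use schedules that are constant on each run. Consider the idealized problem in which a fetch costs $b$, a rent run costs $\gamma P$ if the service is hosted, and a request run costs $aA$ if it is not. The value of $aS^*+bF^*+\gamma R^*$ is at most $M$ times the idealized cost, plus $n(a+\gamma)$.

Let $W(0)$ and $W(1)$ be the least idealized costs of ending empty and ending hosted, allowing a final move. Put $z=b-W(1)+W(0)\in[0,b]$.

- A rent run replaces $z$ by $\max\{z-\gamma P,0\}$ and leaves $W(0)$ unchanged.
- A request run replaces $z$ by $\min\{z+aA,b\}$ and increases $W(0)$ by the increase in $z$.

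Let $\pi(y)=Ce^{\kappa y}$ and $I=\int_0^b\pi$, with $C$ chosen so that $\pi(b)+I/a=1$. Since $\pi(b)-\pi(0)=\kappa I$, we also have $\pi(0)+I/\gamma=1$. Let $Q^+$ be the law with an atom $\pi(b)$ at $b$ and density $\pi/a$. Let $Q^-$ be the law with an atom $\pi(0)$ at $0$ and density $\pi/\gamma$.

If $z$ has law $Q^+$, a rent run crosses $y\in(0,b)$ downward with probability
$$\pi(b)e^{-(b-y)/\gamma}+\int_y^b\frac{\pi(s)}ae^{-(s-y)/\gamma}\,ds=\pi(y).$$
By memorylessness, the new density at $y$ is $\pi(y)/\gamma$, so the new law is $Q^-$. Symmetrically, from $Q^-$ a request run crosses $y$ upward with probability $\pi(y)$ and leads to $Q^+$. Starting from $Q^+$, the expected increase of $W(0)$ is therefore $I$ per cycle.

Changing the initial value of $W(1)$ by at most $b$ changes all later values by at most $b$. So the expected idealized optimum is at most $nI+b$.

Finally, $I<1$ is equivalent to $(1-1/a)I<\pi(b)$, that is, to
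$$(1-1/a)\int_0^be^{-\kappa s}\,ds<1 .$$
The left side increases with $b$ and equals 1 at $b^*$. Hence $I<1$. If $M>(a+\gamma)/(1-I)$, the expected online cost exceeds the weighted offline cost by an amount that grows linearly in $n$. $\square$

### B.3 Proof of Theorem 4

Run SpotPrice with SRR. Parametrize each service's $\theta$ by its quantile, which is uniform on $(0,1)$, and compute the rents under this law. Let $\Phi$ be the expected cost bounded in Lemma 1. By Lemma 5, a service's state in each slot is non-decreasing in its quantile.

**Truncation.** Order the services so that $M_1\ge\dots\ge M_N$. Draw the following independently, once at the start:

- $u_i$ uniform on $(\varepsilon,1)$, for each service $i$;
- $v$ uniform on $(0,\varepsilon)$;
- $\tau$ uniform on $[\varepsilon k,2\varepsilon k]$.

Let $X_{i,t}$ and $C_{i,t}$ now denote the states of service $i$ in slot $t$ at quantiles $u_i$ and $v$. Then $C_{i,t}\subseteq X_{i,t}$. Put $p_{i,t}=\mathbb E\,w(X_{i,t})$ and
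$$D_{j,t}=\max_{0\le j'\le j}\ \sum_{i\le j'}\big(w(X_{i,t})-p_{i,t}\big).$$
Service $j$ hosts $X_{j,t}$ if $D_{j,t}\le\tau$. Otherwise it is *truncated* and hosts $C_{j,t}$.

**Lemma 6.** Under the hypotheses of Theorem 4(a), truncation always respects capacity $k$ and has expected cost at most $(1+3\varepsilon)\Phi$.

*Proof.* By Lemma 1,
$$\sum_ip_{i,t}\le\frac{\gamma h+1}{1-\varepsilon}\le(1-2\varepsilon)k .$$
The inclusion $C_{i,t}\subseteq X_{i,t}$ holds for every value of $u_i$, so $w(C_{i,t})\le p_{i,t}$. The untruncated services form a prefix, whose size exceeds its mean by at most $\tau$. The total size is thus at most $k$. For the same reason,
$$\sum_{j:\,D_{j,t}\le2\varepsilon k}w(X_{j,t})\le k.\tag{7}$$

Let $E_t$ be the event $D_{N,t}>\varepsilon k$. Truncation occurs only on $E_t$. For any $i$, this event implies that some partial sum omitting service $i$ exceeds $\varepsilon k-1\ge\varepsilon k/2$. By (2),
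$$\Pr[E_t\mid u_i,v]\le\eta:=e^{-\varepsilon^2k/10}\le\varepsilon^2/5.\tag{8}$$

We now bound the cost of service $j$ in slot $t$. Its forwarding cost is that of $X$, or that of $C$ on the event $E_t$. There are three cases for its fetch cost.

- If it was untruncated in slot $t-1$, it fetches a subset of $X_{j,t}\setminus X_{j,t-1}$.
- If it is truncated in both slots, it pays the fetch cost of $C$, and $E_t$ holds.
- If it is *restored*, meaning $D_{j,t}\le\tau<D_{j,t-1}$, it pays at most $M_jw(X_{j,t})$.

By (8), all costs other than restorations total at most $\mathbb E\,\mathrm{cost}(X)+\eta\,\mathbb E\,\mathrm{cost}(C)$ in expectation.

To bound restorations, put
$$\xi_{i,t}=|w(X_{i,t})-w(X_{i,t-1})|+|p_{i,t}-p_{i,t-1}| .$$
Then $D_{j,t-1}-D_{j,t}\le\sum_{i\le j}\xi_{i,t}$. Given all the $u_i$, service $j$ is therefore restored with probability at most $\sum_{i\le j}\xi_{i,t}/(\varepsilon k)$. It can be restored only if $E_{t-1}$ holds and $D_{j,t}\le2\varepsilon k$.

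Use $M_j\le M_i$ for $i\le j$, then (7), and then (8). Since $\xi_{i,t}$ depends only on $u_i$, the expected restoration cost in slot $t$ is at most
$$\frac1\varepsilon\,\mathbb E\Big[\mathbf 1_{E_{t-1}}\sum_iM_i\xi_{i,t}\Big]\le\frac\eta\varepsilon\sum_iM_i\,\mathbb E\xi_{i,t}.$$
Every service starts empty, so the total decrease in its size is at most the total increase. Together with Jensen's inequality, this gives $\sum_{i,t}M_i\mathbb E\xi_{i,t}\le4\,\mathbb EF(X)$.

Finally, costs are nonnegative, so $\mathbb E\,\mathrm{cost}(X)\le\Phi/(1-\varepsilon)$ and $\mathbb E\,\mathrm{cost}(C)\le\Phi/\varepsilon$. The total expected cost is at most
$$\Big(\frac{1+4\eta/\varepsilon}{1-\varepsilon}+\frac\eta\varepsilon\Big)\Phi\le\frac{1+\varepsilon}{1-\varepsilon}\,\Phi\le(1+3\varepsilon)\Phi.\qquad\square$$

Part (a) follows from Theorem 3(a) and Lemmas 1 and 6. Part (b) follows from Theorem 3(b) and Theorem 1(b).

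For the upper bound in (c), apply (a) with $1<\gamma<1/\beta$, $a=\rho^*(1/\gamma)$ and $\varepsilon$ small. Let $k\to\infty$, then $\varepsilon\downarrow0$, and then $\gamma\uparrow1/\beta$.

For the lower bound in (c), every $\rho\in(1,\rho^*(\beta))$ satisfies $\rho<b^*(\rho,1/\beta)$. So (b) applies with $a=b=\rho$ and $\gamma=1/\beta$. $\square$
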